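# The price of correctly classified observations in logistic discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Influence functions suggest that training observations on the correct side of the optimal boundary do little harm to logistic discrimination. This paper asks what happens when all contaminating observations are of this kind, their position being otherwise free. For two equally likely normal groups at Mahalanobis distance $\Delta\ge2$, the largest error rate that any amount of such contamination can force on the maximum likelihood rule is computed exactly. Its ratio to the optimal error rate tends to about 1.81 as $\Delta\to\infty$. No rule avoids the harm altogether. In fixed dimension, over logistic models close to a normal one, a contamination fraction $\varepsilon\le1/2$ gives a minimax excess error of order $n^{-1}+\min(\varepsilon^2,n^{-2/3})$. For normal groups the order $n^{-1}$ can be kept. The exact local minimax constant among linear rules is obtained in fixed dimension, when $\varepsilon$ is large compared with $n^{-1/2}$ and bounded away from one. It is attained by fitting the model to misclassified observations only. A finite sample bound for normal groups, valid in every dimension, also allows for arbitrary outliers.

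*Keywords:* Classification, Contamination, Efficiency, Error rate, Logistic regression, Minimax, Robustness.
*MSC2000:* 62H30, 62G35, 62C20.

## 1 Introduction

A discriminant rule is estimated from a training sample, and this sample may contain observations that do not come from the populations to be classified. Such observations need not be wrongly labelled. Examples selected or constructed by an expert, for instance, can all carry the label that the optimal rule would give them. One would expect them to be helpful, or at worst useless.

Croux, Haesbroeck and Joossens (2008) showed that, at the normal discrimination model, contamination affects the error rate of logistic discrimination only to second order. Their second order influence functions are large mainly at misclassified points, and nearly zero at correctly classified leverage points. That analysis concerns an infinitesimal amount of contamination and a given estimator. Here we ask how much damage correctly classified points can do when there are many of them, and how much of it is unavoidable.

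It turns out that the damage to the maximum likelihood (ML) rule is bounded for equally likely normal groups, although this estimator is not robust. On the other hand, a vanishing fraction of correct points already hurts every rule. In fixed dimension, it slows the minimax rate from $n^{-1}$ to $n^{-2/3}$ if the covariate distribution is not modelled. For normal groups it removes exactly the information carried by the correctly classified part of the sample. An optimal rule then uses only the observations that robust estimators usually downweight.

Adversaries restricted to apparently helpful changes go back to Blum and Spencer (1995), and Moitra et al (2016) proved that they can shift the threshold for community detection. The closest work in classification is that of Larsen et al (2026), continued by Johny (2026). They add correctly labelled points to a *noiseless* sample, where these points cost at most a logarithmic factor in the minimax rate. We borrow from Larsen et al the observation that minimising the training error is insensitive to such points. With overlapping groups the loss becomes a power of $n$ or an explicit constant, depending on the model.

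Chen et al (2020) allow labels in a generalised linear model to be made less noisy, and give efficient algorithms whose error is measured under the modified distribution. The parameters that unrestricted poisoning can impose on an estimator were studied through its score equation by Koh et al (2022) and Lu et al (2023). The first part of Proposition 1 adapts their method. The rate $n^{-2/3}$ is familiar from the maximum score estimator (Manski 1975, Kim and Pollard 1990). What is new is that it cannot be improved even when the clean data are exactly logistic. Efficiencies are defined as in Efron (1975).

Section 2 introduces the models and the contamination. The ML rule is treated in Section 3 and optimal rules in Section 4. Section 5 gives numerical values and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Models and Contamination

### 2.1 Models and error rate

Let $(X,Y)$ have distribution $P$ on $\mathbb R^p\times\{0,1\}$, where $X$ has a density. Write $z=(1,x^t)^t$, $\tilde y=2y-1$ and $F(u)=1/(1+e^{-u})$. We call $P$ a *logistic model* if
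$$P(Y=1\mid X=x)=F(\gamma^tz),\qquad \gamma=(\alpha,\beta^t)^t,\quad\beta\ne0 .$$
A special case is the *normal model*, where $P(Y=y)=\pi_y>0$ and $X\mid Y=y\sim N_p(\mu_y,\Sigma)$ with $\mu_1\neq\mu_0$. For this model we put
$$\theta=\log(\pi_1/\pi_0),\qquad \Delta^2=(\mu_1-\mu_0)^t\Sigma^{-1}(\mu_1-\mu_0),\qquad m=\Delta/2 .$$
The standard normal density and distribution function are $\phi$ and $\Phi$.

Throughout, rules are linear: a vector $g\neq0$ assigns $x$ to group 1 if $g^tz>0$. Its error rate under $P$ is $\mathrm{ER}(g)$. The optimal error rate is $R=\mathrm{ER}(\gamma)$, and the *excess error* is $\mathrm{EX}(g)=\mathrm{ER}(g)-R$.

### 2.2 Contamination by good points

A point $(x,y)$ is *good* if $\tilde y\gamma^tz>0$. It may be a leverage point, but it may also lie close to the boundary. The misclassified region is
$$W=\{(x,y):\tilde y\gamma^tz<0\}.$$
The training data come from a distribution in
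$$\mathcal G_\varepsilon(P)=\{(1-\varepsilon')P+\varepsilon'Q:\ 0\le\varepsilon'\le\varepsilon,\ Q\text{ concentrated on good points}\},$$
while the data to be classified come from $P$. For an estimator $\hat g$ based on $n$ observations and a family $\mathcal P$ of models, the maximal risk is
$$r_n(\hat g;\varepsilon,\mathcal P)=\sup_{P\in\mathcal P}\ \sup_{H\in\mathcal G_\varepsilon(P)}E_H\,\mathrm{EX}(\hat g).$$
Our lower bounds hold in this setting. Some upper bounds hold in a more demanding one, where any number of good points is added after inspection of $N$ clean observations.

The number of training observations misclassified by $g$ is denoted by $M(g)$, and $\tilde g$ is any unit vector minimising it.

## 3 The Maximum Likelihood Rule

The ML functional at $H$ is the root $g$ of $E_H[(Y-F(g^tZ))Z]=0$. Call $g$ *attainable* if it is this root for some $H\in\mathcal G_\varepsilon(P)$ with finite first moments and some $\varepsilon<1$. Define
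$$e(\tau)=\tfrac12\{\Phi(\tau-m)+\Phi(-\tau-m)\},\qquad f(\tau)=\tfrac12\{\phi(\tau-m)+\phi(\tau+m)\}.$$

**Proposition 1**

*(i) Let $P$ be a logistic model with $E|X|<\infty$. A vector $g\ne\gamma$ is attainable if and only if*
$$E\big[\{F(g^tZ)-F(\gamma^tZ)\}\,\gamma^tZ\big]>0. \tag{1}$$
*In that case two contaminating points suffice.*

*(ii) Let $P$ be a normal model with $\pi_0=\pi_1$, in any dimension, and let $\bar R$ be the supremum of the error rates of the attainable rules. Then $\bar R<1/2$. If $\Delta\ge2$, then*
$$\bar R=e(\tau_*)<1/4,$$
*where $\tau_*$ is the unique positive root of $m\,e(\tau)=f(\tau)$. As $\Delta\to\infty$, $\bar R/R\to\cosh v\approx1.8102$, where $v\tanh v=1$.*

Unrestricted outliers can drive the ML slope to zero (Croux et al 2002). Good points cannot do so at the models in (ii), even when they make up nearly the whole training distribution.

Fisher's rule has no such protection. Take $\mu_1=-\mu_0=(m,0,\dots,0)^t$ and $\Sigma=I$, and put mass $\varepsilon$ with label 1 at $(L,0,\dots,0)^t$. As $L\to\infty$ its cut-off is asymptotic to $L\{\varepsilon/(1+\varepsilon)-(1-\varepsilon)\operatorname{artanh}\varepsilon\}$. Its error rate therefore tends to $1/2$ for every $\varepsilon\in(0,1)$.

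## 4 Optimal Rules

### 4.1 The logistic model

The attraction of logistic discrimination is that the covariate distribution is left unspecified. Fix a normal model $P_0$ with parameter $\gamma_0=(\alpha_0,\beta_0^t)^t$. Let $\mathcal L$ consist of the logistic models with $|\gamma-\gamma_0|\le|\beta_0|/2$ whose covariate density lies between one half and twice that of $P_0$.

**Proposition 2** *There are constants $c,C>0$, depending only on $P_0$, such that for all $n\ge1$ and $0\le\varepsilon\le1/2$,*
$$c\Big\{\frac1n+\min(\varepsilon^2,n^{-2/3})\Big\}\le\inf_{\hat g}r_n(\hat g;\varepsilon,\mathcal L)\le C\Big\{\frac1n+\min(\varepsilon^2,n^{-2/3})\Big\}.$$

The proof shows that the upper bound $C(n^{-1}+\varepsilon^2)$ holds for arbitrary contamination. Hence, up to $\varepsilon=n^{-1/3}$, good points are as harmful in order of magnitude as the worst outliers. Beyond that level they cause no further loss in rate, and minimising the training error is rate optimal.

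### 4.2 The normal model: a finite sample bound

Good points leave the data in $W$ untouched. At the normal model these data identify the parameters, which suggests a minimum distance rule (compare Donoho and Liu 1988).

Let $\mathcal A$ be the class of sets $A\times\{y\}$, with $A$ an intersection of at most four open or closed half-spaces. Let $S$ be the counting measure of the training sample. For a positive multiple $\nu$ of a normal model, with parameter $\gamma_\nu$ and misclassified region $W_\nu$, put
$$J(\nu)=M(\gamma_\nu)-M(\tilde g)+\sup_{A\in\mathcal A,\ A\subset W_\nu}|S(A)-\nu(A)| .$$
Choose $\hat\nu$ with $J(\hat\nu)\le\inf J+1$ and use the rule $\gamma_{\hat\nu}$. The criterion is affine invariant and has no tuning constant.

**Proposition 3** *Draw $N$ observations from a normal model. After inspecting them, add any number of good points and at most $k$ arbitrary points. Then*
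$$E\sup\mathrm{EX}(\gamma_{\hat\nu})\le C\Big(\frac pN+\frac{k^2}{N^2}\Big),$$
*where the supremum is over all such additions and $C$ depends only on $\Delta$ and $\theta$.*

The first term has the order of Fisher's rule on clean data. Arbitrary outliers enter to second order, with a constant free of the dimension. The number of good points does not enter at all.

### 4.3 The normal model: the exact loss

A normal model has a density proportional to $\exp\{\omega^ts(x,y)\}$, where
$$s(x,y)=\big(x,\ (x_ix_j)_{i\le j},\ \tilde yz/2\big).$$
The last block of $\omega$ is $\gamma$. We write $P_\omega$ for the model, and neighbourhoods and compactness refer to $\omega$. Consider the following *two-step rule*.

1. Compute $\tilde g$, set $\zeta=(M(\tilde g)+2)^{-1/8}$, and let $\hat W=\{(x,y):\tilde y\tilde g^tz<-\zeta|z|\}$.
2. Keep only the observations in $\hat W$, and maximise over $\omega$ their likelihood under the truncated model $P_\omega(\cdot\mid\hat W)$. Let $\hat\gamma$ be the last block of the maximiser.

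If the second step yields no rule, take $\hat\gamma=\tilde g$.

To describe the risk, let $\xi=\gamma^tZ/\Delta$ be the signed distance to the boundary, and set
$$\begin{aligned}
i_0&=\frac R4\min_{c_0,\dots,c_3}E\big[(\operatorname{sign}\xi-c_0-c_1\xi-c_2\xi^2-c_3|\xi|)^2\mid W\big],\\
i_1&=\frac R4\min_{c_0,c_1}E\big[(\operatorname{sign}\xi-c_0-c_1\xi)^2\mid W\big].
\end{aligned}$$
With $f_*=\pi_1\phi(\theta/\Delta+\Delta/2)$, define
$$C(P)=\frac{f_*}{2\Delta}\Big(\frac1{i_0}+\frac{p-1}{i_1}\Big). \tag{2}$$

**Proposition 4** *Let $p$ be fixed, and let $\varepsilon_n\to\varepsilon\in[0,1)$ with $\sqrt n\,\varepsilon_n\to\infty$.*

*(i) For every normal model $P$, every neighbourhood $\mathcal U$ of $P$ among the normal models, and every sequence of estimators,*
$$\liminf_{n\to\infty}\ n\,r_n(\hat g;\varepsilon_n,\mathcal U)\ge\frac{C(P)}{1-\varepsilon}.$$

*(ii) For every compact set $\mathcal U$ of normal models, the two-step rule satisfies*
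$$\limsup_{n\to\infty}\ n\,r_n(\hat\gamma;\varepsilon_n,\mathcal U)\le\max_{P\in\mathcal U}\frac{C(P)}{1-\varepsilon}.$$
*Moreover, if any number of good points is added after inspection of $N$ clean observations, then $E\sup\mathrm{EX}(\hat\gamma)\le\{C(P)+o(1)\}/N$, uniformly on $\mathcal U$.*

Since $C(P)$ is continuous, $C(P)/(1-\varepsilon)$ is the exact local minimax constant. The factor $1-\varepsilon$ only counts the clean observations. Thus about $\sqrt n\log n$ good points cause the whole loss, and further ones add nothing to it.

## 5 Numerical Results

Take $\pi_0=\pi_1$. Given $W$, the variable $\xi$ is symmetric. With $w=\phi(m)/\Phi(-m)-m$, one has $E(|\xi|\mid W)=w$ and $E(\xi^2\mid W)=1-mw$. Therefore
$$i_0=i_1=i=\frac{\Phi(-m)}4\Big(1-\frac{w^2}{1-mw}\Big),\qquad C(P)=\frac{p\,\phi(m)}{4\Delta\,i}.$$
On clean data, the asymptotic excess error has the same form, with $i$ replaced by $1/(4+\Delta^2)$ for Fisher's rule and by $EF'(\gamma^tZ)$ for the ML rule (Efron 1975). The ratios of these quantities are efficiencies per clean observation, and they do not depend on $p$.

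**Table 1:** Equal priors. Error rates in percent, and the best efficiency that can be guaranteed in the presence of good points. The value $\bar R$ is given where Proposition 1 determines it.

| $\Delta$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Optimal error rate $R$ | 30.9 | 15.9 | 6.7 | 2.3 |
| Worst error rate $\bar R$ of the ML rule | – | 23.4 | 10.5 | 3.7 |
| Efficiency relative to Fisher's rule on clean data | 0.152 | 0.133 | 0.095 | 0.051 |
| Efficiency relative to the ML rule on clean data | 0.15 | 0.15 | 0.15 | 0.15 |

The last row hardly varies. As $\Delta\to0$ its limit is $1/2-1/\pi\approx0.18$. As $\Delta\to\infty$, the variable $m|\xi|$ becomes standard exponential on $W$, so that $i\sim R/8$. Since
$$EF'(\gamma^tZ)=\frac{\phi(m)}4\int\frac{e^{-u^2/2}}{\cosh(mu)}\,du\sim\frac{\pi R}4,$$
the limit is then $1/(2\pi)\approx0.16$. For the tabulated distances, worst-case good points cost about as much as discarding 85% of a clean sample before running logistic regression.

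## 6 Conclusion

Correctly classified observations cannot break down the ML rule for equally likely normal groups, but they can hide information from every rule. When the covariate distribution is not modelled, they change the minimax rate. For normal groups they change only the constant, and the misclassified observations contain all the information that can be guaranteed.

The lower bounds use good points near the boundary as well as far from it, so they do not contradict the small influence of remote good leverage points. The optimal rules require minimising the training error, and no claim is made that they can be computed quickly when $p$ is large.

## Appendix

Constants $c,C>0$ may change from line to line. The empirical distribution of the $N$ clean observations is $\mathbb P_N$. For a VC-subgraph class of index at most $v$ with envelope $\bar h$, and for $q\ge2$,
$$E\sup_h|(\mathbb P_N-P)h|^q\le C_q\,(v/N)^{q/2}\,E\bar h^q \tag{3}$$
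(van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). The class $\mathcal A$ has VC index $O(p)$. Hence
$$D=N\sup_{A\in\mathcal A}|\mathbb P_N(A)-P(A)|\qquad\text{satisfies}\qquad ED^q\le C_q(pN)^{q/2}. \tag{4}$$
The set of points misclassified by a rule is a union of two members of $\mathcal A$.

We need three lemmas. Put $\bar\gamma=\gamma/|\gamma|$ and $d(g)=\big|g/|g|-\bar\gamma\big|$.

**Lemma 1** *Uniformly over $\mathcal L$, or over a compact set of normal models, the wedge $B_\delta=\{x:|\bar\gamma^tz|\le\delta|z|\}$ has probability at most $C\delta$, and*
$$c\,d(g)^2\le\mathrm{EX}(g)\le C\,d(g)^2.$$

*Proof.* Rotate the covariates so that $\bar\gamma^tz=c_1(x_1-x_*)$, with $c_1$ bounded below and $x_*$ bounded. Let $x_\perp$ collect the other coordinates. For small $\delta$ the wedge lies in $\{|x_1-x_*|\le C\delta(1+|x_\perp|)\}$. The covariate densities are bounded and have Gaussian tails. Thus $P(B_\delta)\le C\delta$ and $E|\gamma^tZ|1_{B_\delta}\le C\delta^2$.

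The excess error is the integral of $\tanh(|\gamma^tz|/2)$ over the set where $g$ and $\gamma$ disagree. This set lies in $B_{d(g)}$, which gives the upper bound.

For the lower bound, take the unit ball centred at $(x_*,0)$, on which the density is bounded below. The disagreement set has volume at least $c\,d(g)$ in this ball. For small $d(g)$ this holds because the vectors $z$ on the boundary span $\bar\gamma^\perp$, so the boundary is displaced by an affine function of size comparable to $d(g)$. For other $g$ it follows by compactness. Finally, the integral of $|x_1-x_*|$ over a subset of the ball of volume $v$ is at least $cv^2$. $\square$

**Lemma 2** *If only good points are added to the clean sample, then $\mathrm{EX}(\tilde g)\le4D/N$ and $|M(\tilde g)-NR|\le2D$. In the setting of Lemma 1, also $E\sup d(\tilde g)^2\le CN^{-2/3}$, the supremum being over the additions.*

*Proof.* Let $\ell_g$ be the indicator of misclassification by $g$. Since $\gamma$ classifies all added points correctly,
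$$N\mathbb P_N\ell_{\tilde g}\le M(\tilde g)\le M(\gamma)=N\mathbb P_N\ell_\gamma .$$
This gives the first two claims, and also $(\mathbb P_N-P)(\ell_\gamma-\ell_{\tilde g})\ge c\,d(\tilde g)^2$.

The class $\{\ell_\gamma-\ell_g:d(g)\le\delta\}$ has envelope $1_{B_\delta}$. By (3), the supremum of $|\mathbb P_N-P|$ over it has second moment at most $C\delta/N$. Apply Chebyshev's inequality on each shell $2^ju<d(g)\le2^{j+1}u$ and sum over $j\ge0$. The probability that $\sup d(\tilde g)>u$ is then at most $C/(Nu^3)$. Integration gives the last claim. $\square$

For a normal model, *canonical coordinates* are affine coordinates in which $\Sigma=I$ and $\gamma^tz=\Delta x_1$, with $X_2,\dots,X_p$ standard normal and independent of $(X_1,Y)$. For a set $V$ put $I_V=P(V)\operatorname{Cov}(s\mid V)$.

**Lemma 3** *In canonical coordinates, for $h=(h_0,\dots,h_p)^t$,*
$$\mathrm{EX}(\gamma+h)=\frac{f_*}{2\Delta}\,(h_0^2+h_2^2+\dots+h_p^2)+O(|h|^3). \tag{5}$$
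*The matrix $I_W$ is nonsingular. The diagonal entries of $I_W^{-1}$ belonging to $\gamma_0$ and to $\gamma_j$, $j\ge2$, are $1/i_0$ and $1/i_1$, where $\gamma_0,\dots,\gamma_p$ here denote the coordinates of $\gamma$.*

*Proof.* Expansion (5) is that of Efron (1975). The error rate is smooth near $\gamma$, and the boundary moves by $(h_0+\sum_{j\ge2}h_jx_j)/\Delta$ to first order. The difference of the two joint densities of $X_1$ crosses zero with slope $\Delta f_*$. Integrating over the displaced region gives (5).

If an affine combination of the components of $s$ vanishes on $W$, then for each label a polynomial vanishes on an open half-space. Both polynomials are zero, so all coefficients are zero. Hence $I_W$ is nonsingular.

A diagonal entry of $I_W^{-1}$ is the reciprocal of $R$ times the residual variance, given $W$, of the corresponding component of $s$ regressed on the others. On $W$ we have $\tilde y=-\operatorname{sign}x_1$, and $X_2,\dots,X_p$ remain standard normal and independent of $X_1$. By orthogonality, only $1,x_1,x_1^2,|x_1|$ contribute to the regression of $\tilde y/2$. Only $x_j$ and $x_1x_j$ contribute to that of $\tilde yx_j/2$. This yields $i_0$ and $i_1$. $\square$

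**Proof of Proposition 1:** (i) Let $b=E[\{F(g^tZ)-F(\gamma^tZ)\}Z]$. The score equation at $(1-\varepsilon)P+\varepsilon Q$ reads
$$(1-\varepsilon)\,b=\varepsilon\,E_Q\big[F(-\tilde Yg^tZ)\,\tilde YZ\big]. \tag{6}$$
Its root is unique by strict concavity of the likelihood, so $g\ne\gamma$ requires $\varepsilon>0$. Multiplying (6) by $\gamma^t$ then gives $\gamma^tb>0$, which is (1).

Conversely, suppose $\gamma^tb>0$. If the first coordinate of $b$ is nonzero, then $b$ is a positive multiple of some $\tilde yz$. This point is good, and a suitable mass placed there solves (6). Otherwise, write $b$ as a sum of two vectors with nonzero first coordinates and positive inner products with $\gamma$, and use two points.

(ii) In canonical coordinates $X_1$ has density $f$, and the rule $x_1>\tau$ has error rate $e(\tau)$. Put
$$K(\tau)=E[(Y-1\{X_1>\tau\})X_1]=m\,e(\tau)-f(\tau).$$
Both $K$ and $e$ are even, with $K'(\tau)=\tau f(\tau)$ and $e'(\tau)=f(\tau)\tanh(m\tau)$. Since $K(0)<0<K(\infty)$, the root $\tau_*$ exists and is unique. Since $\tau/\tanh(m\tau)$ increases for $\tau>0$, $K$ is an increasing convex function of $e$.

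Let $g\neq\gamma$ be attainable. Condition (1) says that $E[(Y-F(g^tZ))X_1]<0$. If the coefficient $g_1$ of $x_1$ were nonpositive, this expectation would be at least $m/2$. So $g_1>0$, and $g^tZ=g_1(X_1-U)$ with $U\sim N(u,\sigma^2)$ independent of $(X_1,Y)$. Then $\mathrm{ER}(g)=Ee(U)$.

Let $U'=U+\Lambda/g_1$, where $\Lambda$ is an independent variable with distribution function $F$. Condition (1) becomes $EK(U')<0$, and Jensen's inequality gives
$$Ee(U')<e(\tau_*)<1/2. \tag{7}$$

Let $G$ be an independent standard normal variable. Then $1-2Ee(U')=\Pr(|G+U'|<m)$. The density of $G+U'$ is symmetric and unimodal about $u$. At a point $a$ it is at most $\min\{(2\pi\sigma^2)^{-1/2},\,1/(2|a-u|)\}$. Thus (7) bounds $\sigma$ and $|u|$, and $\bar R<1/2$ follows.

Now let $m\ge1$. For $0\le a\le1$,
$$\phi(1-a)+\phi(1+a)=2\phi(1)e^{-a^2/2}\cosh a\le2\phi(1).$$
As $|\tau-m|+|\tau+m|\ge2$, this implies $f\le\phi(1)$. Hence $e(\tau_*)=f(\tau_*)/m\le\phi(1)<1/4$. Next,
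$$2Ee(U')=\Pr(G+U'>m)+\Pr(G+U'<-m).$$
If $|u|\ge m$, one of these terms is at least $1/2$, contradicting (7). So $|u|<m$, and both terms are tail probabilities of a variable symmetric about $u$. Removing the independent symmetric summand $\Lambda/g_1$ leaves a normal variable and cannot increase them (Anderson 1955). Therefore $\mathrm{ER}(g)\le Ee(U')<e(\tau_*)$.

Conversely, for $0<\tau<\tau_*$ the rule $g_1(x_1-\tau)$ satisfies (1) when $g_1$ is large, because $K(\tau)<0$. Thus $\bar R=e(\tau_*)$.

Finally, $K(0)\sim-\phi(m)/m^2$ as $m\to\infty$, and $f(\tau)=\phi(m)e^{-\tau^2/2}\cosh(m\tau)$. Hence
$$m^2K(a/m)/\phi(m)\to-1+\int_0^ab\cosh b\,db=a\sinh a-\cosh a .$$
It follows that $m\tau_*\to v$. Since $e(a/m)/\Phi(-m)\to\cosh a$ locally uniformly, the last claim follows. $\square$

**Proof of Proposition 2:** *Upper bound.* Conditioning on which observations are clean, Lemmas 1 and 2 give $r_n(\tilde g;\varepsilon,\mathcal L)\le Cn^{-2/3}$.

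For the other bound, let $\psi_n(g)$ be the sample mean of $1\{|x|\le1\}\{y-F(g^tz)\}z$, and let $\psi(g)$ be its mean under $P$. Let $\hat g$ minimise $|\psi_n|$ over the ball $|g-\gamma_0|\le|\beta_0|/2$. By (3) and boundedness, $E\sup_g|\psi_n-\psi|^2\le C(n^{-1}+\varepsilon^2)$ for any $Q$. On the ball, $(\gamma-g)^t\psi(g)\ge c|g-\gamma|^2$, and $\psi(\gamma)=0$. Hence
$$c|\hat g-\gamma|\le|\psi(\hat g)|\le2\sup_g|\psi_n-\psi|,$$
and Lemma 1 gives a risk of at most $C(n^{-1}+\varepsilon^2)$.

*Lower bound.* Write $\ell=\gamma_0^tz$, and let $f_0$ and $f_1=e^\ell f_0$ be the joint densities of $P_0$ for the two labels. For small $\delta>0$ define
$$(f_0',f_1')=\begin{cases}(e^\delta f_0,\ f_1)&\text{if }\ell\le0,\\ (f_0,\ e^{-\delta}f_1)&\text{if }\ell>0.\end{cases}$$
After normalisation this is a model $P_1\in\mathcal L$ with log odds $\ell-\delta$. The two optimal rules disagree on the strip $0<\ell<\delta$. Integrating over this strip shows that, for every rule, the excess errors under $P_0$ and $P_1$ add up to at least $c\delta^2$.

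Obtain $h$ from $(f_0,f_1)$ by raising $f_0$ to $e^\delta f_0$ on $\{\ell<0\}$. Obtain $h'$ from $(f_0',f_1')$ by raising $f_1'$ to $f_1$ on $\{\ell>\delta\}$. In both cases only good points are added, and the density grows by at most a factor $e^\delta$. After normalisation, $h$ and $h'$ therefore define $H_0\in\mathcal G_\delta(P_0)$ and $H_1\in\mathcal G_\delta(P_1)$.

The functions $h$ and $h'$ agree except for label 1 on the strip. There their ratio is $e^\delta$, and the strip has mass $O(\delta)$. So the squared Hellinger distance between $H_0$ and $H_1$ is at most $C\delta^3$.

Take $\delta=c\min(\varepsilon,n^{-1/3})$ with $c$ small. The total variation distance between $H_0^n$ and $H_1^n$ is then at most $1/2$, so every estimator has maximal risk at least $c\delta^2$. The same argument applied to $P_0$ and $P_1$ themselves, whose squared Hellinger distance is $O(\delta^2)$, gives $c/n$. $\square$

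**Proof of Proposition 3:** Good points contribute nothing to $M(\gamma)$. Therefore, for every $g$,
$$M(g)-M(\gamma)\ge N\,\mathrm{EX}(g)-4D-k. \tag{8}$$
Subsets of $W$ contain no good points. Together with (8), this gives $J(NP)\le5D+2k$, and so $J(\hat\nu)\le5D+2k+1$. Put $\eta=2(5D+2k+1)/N$. By (8) and the triangle inequality,
$$\mathrm{EX}(\gamma_{\hat\nu})\le\eta,\qquad|\hat\nu(A)/N-P(A)|\le\eta\quad\text{for }A\in\mathcal A,\ A\subset W\cap W_{\hat\nu}. \tag{9}$$
By (4), $E\eta^2\le C(p/N+k^2/N^2)$. It thus suffices to prove $\mathrm{EX}(\gamma_{\hat\nu})\le C\eta^2$ when $\eta$ is below a constant depending on $\Delta$ and $\theta$.

Choose canonical coordinates in which $\gamma_{\hat\nu}^tz$ depends only on $(x_1,x_2)$, dropping $x_2$ if $p=1$. Project $P$ and $\hat\nu/N$ onto $(x_1,x_2,y)$. The projections have densities $e^{q_y}$ and $e^{\hat q_y}$, where $q_y$ and $\hat q_y$ are quadratic polynomials. Both log odds are functions of $(x_1,x_2)$, so they are preserved:
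$$q_1-q_0=\gamma^tz,\qquad\hat q_1-\hat q_0=\gamma_{\hat\nu}^tz .$$
The problem is now two-dimensional, and the $q_y$ depend only on $\Delta$ and $\theta$.

Let $A_1=[-2,-1]\times[0,1]$ and $A_0=[1,2]\times[0,1]$. By Lemma 1 and the first part of (9), the cylinder over $A_y$ with label $y$ lies in $W\cap W_{\hat\nu}$ when $\eta$ is small. The second part of (9) then bounds the integral of $e^{\hat q_y}-e^{q_y}$ over every rectangle in $A_y$ by $\eta$. On $A_y$, each monomial is a mixture of indicators of rectangles with respect to a finite signed measure. Hence the moments of order at most two of $e^{\hat q_y}$ and $e^{q_y}$ on $A_y$ differ by at most $C\eta$.

These moments form the gradient of the convex function $q\mapsto\int_{A_y}e^q$ on the space of quadratics. Its Hessian is at least $cI$ on the unit ball around $q_y$. Monotonicity of the gradient along the segment from $q_y$ to $\hat q_y$ gives
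$$c\min(|\hat q_y-q_y|,1)\le C\eta .$$
For small $\eta$ we obtain $|\gamma_{\hat\nu}-\gamma|\le C\eta$, and Lemma 1 completes the proof. $\square$

**Proof of Proposition 4:** (i) Use canonical coordinates for $P=P_\omega$. Fix $\eta\in(0,1)$ and a compact set $B$ of good points with $P(B)>0$. Let $V$ be the complement of $B$. Put $\varepsilon'=(1-\eta)\varepsilon_n$ and $a=(1-\varepsilon')P(V)$, and choose $\delta_n$ with
$$n^{-1/2}\ll\delta_n\ll\min(\varepsilon_n,n^{-1/4}).$$
For $|\omega'-\omega|\le\delta_n$ define
$$H_{\omega'}=a\,P_{\omega'}(\cdot\mid V)+(1-a)\,P(\cdot\mid B).$$

We first check that $H_{\omega'}\in\mathcal G_{\varepsilon_n}(P_{\omega'})$ for large $n$. Let $\lambda=a/P_{\omega'}(V)$. Then $\lambda=1-\varepsilon'+O(\delta_n)$, which lies in $[1-\varepsilon_n,1]$. The measure $H_{\omega'}-\lambda P_{\omega'}$ vanishes on $V$. On $B$ its density with respect to $P$ is $\varepsilon'/P(B)+O(\delta_n)$, which is positive. By compactness, all points of $B$ are good for $P_{\omega'}$.

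The Fisher information of this family is $a\operatorname{Cov}_{\omega'}(s\mid V)$, which converges uniformly to $\{1-(1-\eta)\varepsilon\}I_V$. Give $\omega'$ a smooth prior, rescaled to the ball of radius $\delta_n$, so that its information is $O(\delta_n^{-2})=o(n)$. The van Trees inequality states that the Bayes mean squared error matrix of any estimator is at least the inverse of the sum of the averaged sample information and the prior information (van Trees 1968, Gill and Levit 1995). Here this lower bound equals
$$\frac{I_V^{-1}+o(1)}{n\{1-(1-\eta)\varepsilon\}}. \tag{10}$$

It remains to turn a rule into an estimator. A rule $g$ with small $d(g)$ is a positive multiple of $(u_0,\Delta,u_2,\dots,u_p)^t$. Write $u(g)=(u_0,u_2,\dots,u_p)$. Set $\hat u=u(\hat g)$ if $d(\hat g)$ is below a small constant, and $\hat u=0$ otherwise. Let $\gamma'$ be the last block of $\omega'$. If the constant is small enough and $n$ is large, the excess error under $P_{\omega'}$ satisfies
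$$\mathrm{EX}(\hat g)\ge(1-\eta)\frac{f_*}{2\Delta}\,|\hat u-u(\gamma')|^2 .$$
In the first case this follows from (5) and continuity of the Hessian of the error rate. In the second, the left side is bounded below by Lemma 1, while the right side tends to zero.

Finally, $u(\gamma')$ differs from $(\gamma_0',\gamma_2',\dots,\gamma_p')$ by $O(\delta_n^2)=o(n^{-1/2})$, so (10) applies. Let $\eta\to0$ and let $B$ increase to the set of all good points. Then $I_V\to I_W$, and Lemma 3 gives (i).

(ii) All estimates below are uniform on $\mathcal U$ and over the added points. Let $\mathcal V$ be the class of sets
$$\{(x,y):\tilde yg^tz<-\zeta|z|\},\qquad|g|=1,\quad d(g)\le\zeta\le CN^{-1/8}.$$
These are negativity sets of functions from a fixed finite-dimensional space, so $\mathcal V$ has bounded VC index. Each $V\in\mathcal V$ is contained in $W$ and therefore contains no added point. Moreover, $W\setminus V$ lies in the wedge $B_{2\zeta}$, whose probability tends to zero.

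By (4), $D\le N^{3/5}$ outside an event of probability $O(N^{-2})$. In that case Lemmas 1 and 2 give $d(\tilde g)\le CN^{-1/5}$ and $M(\tilde g)\asymp N$. Thus $\hat W\in\mathcal V$ for large $N$.

Put $\bar s_V=E(s\mid V)$. The log-likelihood truncated to $V$, divided by $N$, is concave in the parameter $\omega'$. Its gradient at the true value is
$$\Psi_V=(\mathbb P_N-P)\{1_V(s-\bar s_V)\},$$
and its Hessian is $-\mathbb P_N(V)\operatorname{Cov}_{\omega'}(s\mid V)$. By (3) with $q=20$, outside a further event of probability $O(N^{-2})$,
$$\sup_{V\in\mathcal V}\big(|\Psi_V|+|\mathbb P_N(V)-P(V)|\big)\le N^{-2/5}.$$
The Hessian is then $-I_W+o(1)$, uniformly over $V\in\mathcal V$ and $|\omega'-\omega|\le N^{-1/3}$. By concavity the maximiser $\hat\omega$ exists and lies in this ball. It satisfies
$$\hat\omega-\omega=\{I_W^{-1}+o(1)\}\Psi_{\hat W},$$
where the $o(1)$ term has a nonrandom bound.

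The functions $1_V-1_W$ and $(1_V-1_W)s$ have envelopes that tend to zero in $L^2$, and $\bar s_V\to\bar s_W$ uniformly. Another application of (3) gives
$$N\,E\sup_{V\in\mathcal V}|\Psi_V-\Psi_W|^2\to0 .$$
Outside the exceptional events, $\hat\omega-\omega$ thus equals $I_W^{-1}\Psi_W$ up to a remainder of order $o(N^{-1/2})$ in $L^2$. The leading term does not depend on the additions, has mean zero, and has covariance matrix $I_W^{-1}/N$. The exceptional events contribute $O(N^{-2})$ to the risk. Lemma 3 now yields
$$E\sup\mathrm{EX}(\hat\gamma)\le\{C(P)+o(1)\}/N .$$

For a sample from $H\in\mathcal G_{\varepsilon_n}(P)$, condition on which observations are clean. For every $\eta>0$, their number exceeds $(1-\eta)(1-\varepsilon)n$ except with exponentially small probability. This gives the bound on $r_n$. $\square$
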